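# Tight Convergence Bounds for Best Response Dynamics in the Resource Allocation Game on Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the resource allocation game of Lee, Livanos, Mehta and Sundaram, each agent divides a budget among her neighbors, and each link operates at the smaller of its two proposals. They proved that sequential best-response dynamics reach a Nash equilibrium if utilities are separable, concave and increasing, and all proposals are multiples of a unit $\eta$.

On this grid, we prove convergence for arbitrary strictly increasing utilities within $n+\Delta B/(2\eta)$ moves. Here $n$ is the number of players, $\Delta$ the maximum degree and $B$ the total budget. The coefficient $\Delta/2$ is optimal for every $\Delta\ge3$, even for linear utilities.

We then remove the grid, for separable strictly concave utilities. If all players are pessimistic, the worst case is exactly $\binom n2$ moves. Termination is guaranteed if and only if no two optimistic players are adjacent. With arbitrary players, the interaction frequencies are guaranteed to converge if and only if the network is a forest.

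## 1 Introduction

Two people can spend only as much time together as both are willing to give, and the time given to one friend is unavailable to the others. Lee et al. (2018) model this as a game on a social network, in which neighbors may value the same link very differently. Their main theorem says that, despite this asymmetry, players who take turns playing best responses reach a Nash equilibrium. The theorem assumes that time comes in indivisible units, and it does not bound the length of the process. We therefore ask:

> *How long does a network of budgeted agents take to settle, and does it still settle when the resource is divisible?*

To see what can go wrong, think of three colleagues around a table, each of whom prefers the person on her left. The one with a free afternoon offers it to the colleague who likes her best. That colleague accepts and cancels on the third, who now has a free afternoon. A player may revise her proposals only when she gains by doing so, but one extra minute is enough of a gain. The afternoon can thus go around the table many times, and the smaller the unit of time, the longer this can last.

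### 1.1 Our Technical Contributions

Consider a network with $n$ players, $m$ links, maximum degree $\Delta$ and total budget $B$. A *pessimistic* player who moves never proposes more to a neighbor than that neighbor offers her. An *optimistic* player may use spare budget to do so. Our main result holds for any mix of the two types and any order of play.

**Theorem 1 (Informal).** *If budgets and proposals are multiples of $\eta$ and utilities are strictly increasing, best-response dynamics reach a Nash equilibrium within $n+\Delta B/(2\eta)$ moves. For every $\Delta\ge3$, there are games with linear utilities that can take $(1-o(1))\Delta B/(2\eta)$ moves, as $B/\eta\to\infty$.*

This removes concavity and separability from the theorem of Lee et al. and gives the worst-case convergence time with its exact leading constant. The proof combines their total slack with a new quantity. We count the players whose proposals would be suboptimal if every link were available up to the *larger* of its two proposals. A weighted sum of the two quantities decreases at every move.

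Next we allow real-valued proposals. For this part, utilities are separable, strictly increasing and strictly concave.

**Theorem 2 (Informal).** *For such utilities, and without any grid, the worst-case number of moves is exactly $\binom n2$ if all players are pessimistic, and $\Theta(n^3)$ if no two optimists are adjacent. Two adjacent optimists with positive budgets can move forever.*

An infinite sequence of moves may still converge. Whether it must do so depends on the network.

**Theorem 3 (Informal).** *For such utilities, and without any grid, the interaction frequencies converge in every game on a graph $G$ if and only if $G$ is a forest. In the global ranking model of Lee et al., they converge on every graph.*

The grid assumption of Lee et al. is therefore necessary for their theorem. Without it, the frequencies can oscillate forever on a triangle.

### 1.2 Related Work

The closest work is Lee et al. (2018), and we know of no later improvement of their convergence theorem. The model, the two player types and the monotonicity of the total slack are theirs. Their proof bounds how often the slack decreases. It bounds the number of moves after the last decrease through the smallest positive difference between two utility values, which can be arbitrarily small even on a fixed grid.

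Anshelevich and Hoefer (2012) study contribution games, in which both ends of a link receive the same reward. These are exact potential games. For concave minimum-effort rewards, they prove that dynamics with bilateral deviations converge to pairwise equilibria. Castera et al. (2026) study the existence of stable weighted networks under budgets. Ghosh (2026) analyzes continuous-time best-response dynamics in concave games, where all players adjust gradually and simultaneously.

Uncoordinated dynamics are also well studied for stable matchings and allocations (Ackermann et al., 2011; Cseh and Skutella, 2012). There, a step is taken by a blocking pair. We borrow three ideas from matching theory. Our oscillating example uses the cyclic preferences of the roommates example of Gale and Shapley (1962). Lemma 10 is a form of substitutability (see Alkan and Gale, 2003). Our treatment of forests is a continuous analogue of the fact that acyclic preferences come from a global ranking of the links (Gai et al., 2007; Abraham et al., 2008). The step from monotone threshold sums to pointwise convergence is in the spirit of the sorting argument of Hendrickx and Tsitsiklis (2013) for consensus systems.

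Section 2 defines the game. Section 3 gives the convergence results, Section 4 the matching lower bounds, and Section 5 some open questions. Proofs omitted from the text are in the appendix.

## 2 Preliminaries

### 2.1 Game Model

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges and maximum degree $\Delta\ge1$. Let $\mathcal N_i$ be the set of neighbors of $i$. Amounts of the resource lie in a set $D$. In the *grid model* $D=\{0,\eta,2\eta,\dots\}$, and in the *continuous model* $D=\mathbb R_{\ge0}$. We write $|y|$ for the sum of the coordinates of a non-negative vector. Inequalities and minima of vectors are coordinatewise.

**Definition 4 (Game).** Each player $i\in V$ has a budget $\beta_i\in D$ and chooses proposals $f_i=(f_{ij})_{j\in\mathcal N_i}$ from
$$\mathcal F_i=\{y\in D^{\mathcal N_i}:|y|\le\beta_i\}.$$
Her *offers* are $c_i=(f_{ji})_{j\in\mathcal N_i}$, and her *interaction frequencies* are $x_i=\min\{f_i,c_i\}$. Her utility is $U_i(x_i)$, where $U_i:\mathbb R_{\ge0}^{\mathcal N_i}\to\mathbb R$ is strictly increasing in each coordinate. In the continuous model, $U_i$ is also continuous.

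Since $x_{ij}=x_{ji}$, we also regard $x$ as a vector indexed by $E$. We put $B=\sum_i\beta_i$. The *total slack* of a profile $f$ is
$$Sl(f)=\sum_i(\beta_i-|x_i|)=B-2\sum_{e\in E}x_e\in[0,B].$$

The game is *concave* if
$$U_i(x_i)=\sum_{j\in\mathcal N_i}w_{ij}u_{ij}(x_{ij})$$
with $w_{ij}>0$ and each $u_{ij}$ concave and strictly increasing. This is the setting of Lee et al., whose proof also uses that extra interaction is strictly beneficial. The game is *strictly concave* if every $u_{ij}$ is strictly concave.

**The Global Ranking Model.** In this special case of Lee et al., $u_{ij}=u_{ji}$ on every link, and $w_{ij}=R(j)/\sum_{k\in\mathcal N_i}R(k)$ for some positive ranks $R(\cdot)$.

### 2.2 Optimistic/Pessimistic Agents and Nash Equilibria

A *best response* of $i$ maximizes her utility over $\mathcal F_i$, given $c_i$. A profile is a *Nash equilibrium* if everybody plays a best response.

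If $f_i'$ is a best response, so is $\min\{f_i',c_i\}$. A *pessimistic* player always selects a best response with $f_i'\le c_i$. An *optimistic* player may select any best response.

### 2.3 Best-Response Dynamics

In a *move*, one player who is not playing a best response switches to one. Her *gain* is the resulting increase in her utility. A *run* is a finite or infinite sequence of profiles $f(0),f(1),\dots$, each obtained from the previous one by a move. The initial profile and the order of the movers are arbitrary. A finite run can be extended unless it ends at a Nash equilibrium. When we discuss a single move, primes denote values after it.

## 3 Convergence Analysis and Results

We first treat the grid model, and then determine what remains true without the grid. The missing proofs are in Appendix A.

### 3.1 Convergence of the General Model

The frequency of a link is the smaller of its two proposals. Our analysis also tracks the larger one.

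**Definition 5 (Settled Player).** The *ceiling* of a link is $h_{ij}=\max\{f_{ij},f_{ji}\}$. Player $i$ is *settled* if $U_i(y)\le U_i(f_i)$ for every $y\in\mathcal F_i$ with $y\le h_i$. A move by $i$ *raises* a neighbor $j$ if $f'_{ij}>h_{ij}$.

Let $\delta_i=\min\{\beta_i,|c_i|\}-|x_i|\ge0$ be the *deficit* of $i$. The first lemma is a quantitative form of the slack monotonicity of Lee et al.

**Lemma 6.** *If $|c_i|<\beta_i$, the best responses of $i$ are exactly the strategies $f'_i\ge c_i$. Otherwise, every best response satisfies $f_i'=x_i'\le c_i$ and $|x'_i|=\beta_i$. In both cases, a move by $i$ decreases the total slack by exactly $2\delta_i$.*

The slack does not register moves with zero deficit. The next lemma shows that each such move reduces the number of unsettled players.

**Lemma 7.** *Consider a move by player $i$, in either model.*

*(a) Afterwards $i$ is settled. Any other settled player remains settled unless she is raised.*

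*(b) If the move raises somebody, then $|c_i|<\beta_i$ and $\delta_i>0$.*

*(c) If $i$ was settled before the move, then $|f_i|=\beta_i$, $\delta_i>0$, and the move raises at most $\Delta-1$ players.*

**Theorem 8.** *In the grid model, for arbitrary strictly increasing utilities and any mix of player types, every run has at most*
$$n+\frac{\Delta\cdot Sl(f(0))}{2\eta}\ \le\ n+\frac{\Delta B}{2\eta}$$
*moves. Hence the dynamics reach a Nash equilibrium within this many moves.*

*Proof.* Let $\nu(f)$ be the number of unsettled players, and define
$$\Phi(f)=\nu(f)+\frac{\Delta}{2\eta}Sl(f)\ \ge0 .$$
It suffices to show that every move decreases $\Phi$ by at least $1$.

Suppose that the mover $i$ is unsettled and raises nobody. Then $\nu$ decreases by Lemma 7(a), and the slack does not increase by Lemma 6.

In all other cases, $\delta_i>0$ by Lemma 7(b) or (c). Thus $\delta_i\ge\eta$, and the second term of $\Phi$ decreases by at least $\Delta$. If $i$ was unsettled, she becomes settled and unsettles at most $\Delta$ players. If she was settled, she unsettles at most $\Delta-1$ players. Either way, $\nu$ increases by at most $\Delta-1$. ∎

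A lower bound on the gains can take the place of the grid.

**Corollary 9.** *In the continuous model, suppose that each $U_i$ is $\Lambda$-Lipschitz in the $\ell_1$ norm. A run in which every move gains at least $\varepsilon>0$ has at most $n+\Lambda\Delta B/(2\varepsilon)$ moves.*

### 3.2 Finite Convergence without a Grid

In a concave game, a settled player never needs to cancel any of her current interactions.

**Lemma 10.** *In a concave game, in either model, a settled player $i$ has a best response with $x_i'\ge x_i$.*

Call a run *conservative* if a mover lowers a frequency only when all of her best responses lower some frequency. This restricts only the breaking of ties. In a strictly concave game in the continuous model, all best responses give the same frequencies, so every run is conservative.

In a conservative run, Lemma 10 prevents cancellations from cascading: a settled player makes up for a cancellation without causing another. This gives bounds that do not depend on the budgets.

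**Theorem 11.** *Consider a conservative run of a concave game, in either model.*

*(a) If all players are pessimistic, the run has at most $\min\{n+m,\binom n2\}$ moves.*

*(b) If no two optimistic players are adjacent, it has at most $\Delta(n+m)$ moves.*

### 3.3 Convergence on Forests and in the Global Ranking Model

We now allow arbitrary player types in a strictly concave game in the continuous model. Let $M=\max_i\beta_i$. We assume $M>0$, since otherwise nobody can move. A *monotone path* in $[0,M]^A$ is a continuous, coordinatewise non-decreasing map from $[0,1]$ to $[0,M]^A$ that starts at $0$ and ends at $(M,\dots,M)$.

**Definition 12 (Aligned Game).** A vector in $[0,M]^{\mathcal N_i}$ is *balanced* for $i$ if it maximizes $U_i$ among the vectors of this box with the same sum. The game is *aligned* if there is a monotone path $q$ in $[0,M]^E$ such that, for all $i$ and $\theta$, the restriction of $q(\theta)$ to the links of $i$ is balanced for $i$.

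In an aligned game, there is a way of gradually filling all the links that agrees with everybody's priorities.

**Lemma 13.** *A strictly concave game is aligned if $G$ is a forest, or if the game belongs to the global ranking model.*

The path $q$ supplies a potential function for each $\theta\in[0,1]$, namely
$$\Psi_\theta(x)=\sum_{e\in E}\min\{x_e,q_e(\theta)\}.$$
No move decreases any of these functions. Together, their limits leave only finitely many candidates for the limit of $x(t)$, and a connectedness argument leaves only one.

**Lemma 14.** *In an aligned strictly concave game in the continuous model, $x(t)$ converges along every infinite run.*

**Theorem 15.** *Consider a strictly concave game in the continuous model, with any mix of player types. Suppose that $G$ is a forest or that the game belongs to the global ranking model. Then $x(t)$ converges along every infinite run.*

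*If, in addition, the mover is always a player with the largest gain, every accumulation point of an infinite run is a Nash equilibrium. The same holds almost surely if each mover is drawn uniformly from the players who can improve.*

### 3.4 No Convergence on Cycles

All of our examples are *ranked games*. Each player sorts her neighbors into classes $1,2,\dots$, and gives a neighbor in class $r$ a weight proportional to $3^{-r}$. All the $u_{ij}$ equal one function $u$, which is either $u(s)=s$ or the strictly concave $u(s)=s+1-e^{-s}$.

Both functions have slopes in $[1,2]$, so shifting resource to a better class is always a strict gain. A player with $|c_i|\ge\beta_i$ therefore accepts offers class by class until her budget is spent. Unless we say otherwise, each construction works with either choice of $u$.

**Example 16.** Place optimistic players on a cycle of length $k\ge3$, numbered modulo $k$. Each has budget $K$, and player $i$ prefers $i+1$ to $i-1$. We write strategies and offers as pairs, with the entry for $i+1$ first. Fix numbers
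$$0\le a_{2-k}<a_{3-k}<\dots<a_0<a_1<\dots<K/2 .$$

The run proceeds in stages $s=0,1,\dots$. At the start of stage $s$, player $s$ plays $(a_s,K-a_s)$, and player $s-r$ plays $(K-a_{s-r+1},a_{s-r+1})$ for $1\le r\le k-1$. The stage has two moves.

1. Player $s+1$ has offers $(a_{s-k+3},a_s)$, which sum to less than $K$. She can improve, because she proposes only $a_{s-k+2}<a_s$ to player $s$. She moves to $(a_{s+1},K-a_{s+1})$. This covers both offers, so it is a best response.
2. Player $s$ now has offers $(K-a_{s+1},K-a_s)$, which sum to more than $K$. She moves to her unique best response $(K-a_{s+1},a_{s+1})$.

The resulting profile is the one required at the start of stage $s+1$.

In the continuous model, take $K=1$ and all $a_s<1/4$. The frequency of the link $\{s,s+1\}$ is below $1/4$ before stage $s$ and above $3/4$ after it. Hence no frequency on the cycle converges.

For $k=3$, the order of play in this run is forced. Before the first move of a stage, player $s$ covers her offers $(a_{s-1},K-a_s)$. After it, player $s+1$ covers hers. At both times, player $s-1$ accepts the whole offer of her preferred neighbor and has no slack. So only one player can improve at each step.

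The example can be placed on a cycle of any graph by setting all other proposals to zero. Together with Theorem 15, this gives a characterization.

**Corollary 17.** *In the continuous model, the frequencies converge along every infinite run of every strictly concave game on $G$ if and only if $G$ is a forest.*

## 4 Tightness of the Bounds

We now give lower bounds that match Theorems 8 and 11. The proofs are in Appendix B.

### 4.1 The Grid Model

To match Theorem 8, almost every unit of new interaction must be accompanied by $\Delta$ moves. In our construction, two adjacent hubs take turns outbidding each other by one unit. At each turn, a hub also offers one more unit to each of her other $\Delta-1$ neighbors, and each of them moves to accept it.

These neighbors have small budgets and would soon be full. We therefore place each of them in a triangle with cyclic preferences, which can undo many acceptances at a constant cost in slack.

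**Theorem 18.** *Consider the grid model with $\eta=1$ and linear utilities.*

*(a) For every $\Delta\ge3$, there are games with maximum degree $\Delta$, $6\Delta-4$ players and arbitrarily large $B$ that have a run of at least $\Delta B/2-12\Delta^2\sqrt B$ moves.*

*(b) For $\Delta\in\{1,2\}$, there are games with maximum degree $\Delta$ and runs with arbitrarily large $Sl(f(0))$ that have at least $\Delta\cdot Sl(f(0))/2-3$ moves.*

*Thus the coefficient $\Delta/2$ of $Sl(f(0))/\eta$ in Theorem 8 is optimal for every $\Delta\ge1$.*

### 4.2 The Continuous Model

The next proposition and Theorem 11 together establish Theorem 2.

**Proposition 19.** *The following hold in the continuous model.*

*(a) For every $n\ge2$, some strictly concave game with $n$ pessimistic players has a run of $\binom n2$ moves.*

*(b) For every $k\ge1$, some strictly concave game with $3k+1$ players and no adjacent optimists has a run of at least $k^3$ moves.*

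*(c) Every game with two adjacent optimists of positive budget has an infinite conservative run.*

## 5 Conclusion

On a grid, strict monotonicity of the utilities is enough for best-response dynamics to converge. For each fixed $\Delta\ge3$, the bound $n+\Delta B/(2\eta)$ is asymptotically attained. Without a grid, and for strictly concave games, termination depends on the positions of the optimists, and convergence of the frequencies depends on the cycles of the network.

Two questions remain. Theorem 18(a) is informative only when $B/\eta$ exceeds a constant multiple of $\Delta^2$, and we do not know the worst case on coarser grids. Also, Example 16 has optimists split their spare budget more and more unevenly. We do not know whether the frequencies converge on every graph if optimists split it equally.

# Appendix

## A Missing Proofs of Section 3

Let $Y_i=\{y\in\mathcal F_i:y\le c_i\}$. These are exactly the frequency vectors that $i$ can obtain against the offers $c_i$. A strategy is therefore a best response if and only if its frequency vector maximizes $U_i$ over $Y_i$. In particular, a player with $x_i=c_i$ cannot move.

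We use the standard exchange inequality for a sum $U$ of concave functions of one coordinate each. Let $\mathbf e_j$ be the $j$-th unit vector. If $0<t\le\min\{z_j-y_j,\ y_k-z_k\}$, then
$$U\big(y+t(\mathbf e_j-\mathbf e_k)\big)+U\big(z-t(\mathbf e_j-\mathbf e_k)\big)\ \ge\ U(y)+U(z).\tag{1}$$
Indeed, in each of the coordinates $j$ and $k$, the two new values lie between the two old values and have the same sum. The inequality is strict if the summands are strictly concave and $t$ is smaller than the stated minimum.

### A.1 Proof of Lemma 6

Let $y$ maximize $U_i$ over $Y_i$. Suppose that $|y|<\beta_i$ and that $y_j<c_{ij}$ for some $j$. Adding $\min\{\beta_i-|y|,\ c_{ij}-y_j\}\in D$ to $y_j$ gives a better vector of $Y_i$, a contradiction. Hence $y=c_i$ or $|y|=\beta_i$, and so $|y|=\min\{\beta_i,|c_i|\}$.

If $|c_i|<\beta_i$, the only maximizer is $c_i$, and it is obtained exactly by the strategies $f_i'\ge c_i$. Otherwise $|x_i'|=\beta_i\ge|f_i'|$, and $x_i'\le f_i'$ forces $x'_i=f'_i$.

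A move by $i$ changes only the links of $i$, and it increases their total frequency by $\delta_i$. The total slack thus decreases by $2\delta_i$. ∎

### A.2 Proof of Lemma 7

(a) If $|c_i|<\beta_i$, then $h_i'=f_i'$, and $i$ is settled because $U_i$ is increasing. Otherwise $h_i'=c_i$, and $f_i'=x_i'$ maximizes $U_i$ over $Y_i$, so again $i$ is settled.

A player $j\ne i$ who is not raised has $f_j'=f_j$ and $h_j'\le h_j$. If she was settled, she remains so.

(b) If $j$ is raised, then $f'_{ij}>f_{ji}$, so $|c_i|<\beta_i$ by Lemma 6. Since $i$ can move, $x_i\ne c_i$. Hence $\delta_i=|c_i|-|x_i|>0$.

(c) Since $i$ can move, $x_i\neq c_i$, so $f_{ij}<c_{ij}=h_{ij}$ for some $j$. If $|f_i|<\beta_i$, we could increase $f_{ij}$ while staying within both the budget and the ceiling. This is impossible because $i$ is settled. Hence $|f_i|=\beta_i$.

Every vector of $Y_i$ is at most $h_i$, so it has utility at most $U_i(f_i)$. Since $i$ can move, this implies $x_i\ne f_i$. Therefore $|x_i|<\beta_i$ and $|x_i|<|c_i|$, which means $\delta_i>0$.

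Finally, $|f_i'|\le\beta_i=|f_i|$. So $i$ does not increase all of her proposals, and at least one neighbor is not raised. ∎

### A.3 Proof of Corollary 9

The gain of a move by $i$ is at most
$$U_i(c_i)-U_i(x_i)\le\Lambda(|c_i|-|x_i|).$$
If the move raises somebody, the right-hand side equals $\Lambda\delta_i$ by Lemma 7(b). If $i$ is settled, the gain is also at most
$$U_i(f_i)-U_i(x_i)\le\Lambda(\beta_i-|x_i|),$$
and the smaller of the two bounds is $\Lambda\delta_i$.

In both cases $\delta_i\ge\varepsilon/\Lambda$. The proof of Theorem 8 now applies with $\varepsilon/\Lambda$ in place of $\eta$. ∎

### A.4 Proof of Lemma 10

Among the maximizers of $U_i$ over $Y_i$, choose $y$ closest to $f_i$ in the $\ell_1$ norm. Suppose that $y_j<x_{ij}$ for some $j$. Then $y\ne c_i$, so $|y|=\beta_i\ge|f_i|$ by Lemma 6. Since $y_j<f_{ij}$, there is a $k$ with $y_k>f_{ik}$. Put
$$t=\min\{x_{ij}-y_j,\ y_k-f_{ik}\}\in D,\qquad \hat y=y+t(\mathbf e_j-\mathbf e_k),\qquad \hat f=f_i-t(\mathbf e_j-\mathbf e_k).$$

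Then $\hat y\in Y_i$ and $\hat f\in\mathcal F_i$. Moreover $\hat f\le h_i$, because $\hat f_k\le y_k\le c_{ik}$. As $i$ is settled, $U_i(\hat f)\le U_i(f_i)$, and (1) gives $U_i(\hat y)\ge U_i(y)$. So $\hat y$ is a maximizer closer to $f_i$ than $y$, a contradiction. Hence $y\ge x_i$, and proposing $y$ is the required best response. ∎

### A.5 Proof of Theorem 11

Call a move *fresh* if it is the mover's first move, or if she has been raised since her previous move. Call every other move a *repair*. By Lemma 7(a), repairs are made by settled players. Since the run is conservative, Lemma 10 shows that only fresh moves lower frequencies.

**Claim.** *Between a repair by $i$ and her previous move, a fresh move by some neighbor $j$ lowered $x_{ij}$.*

*Proof.* During this interval, $f_i$ is constant and $h_i$ does not increase. Suppose that the previous move ended with $f_i\ge c_i$. Then $c_i\le h_i\le f_i$ throughout the interval, so $x_i=c_i$ and the repair is impossible.

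By Lemma 6, the previous move therefore ended with $|x_i|=\beta_i$. Just before the repair, $|x_i|<\beta_i$ by Lemma 7(c). So some neighbor $j$ lowered $x_{ij}$ in between, and that move was fresh. ∎

Charge each repair by $i$ to the pair consisting of $i$ and one such fresh move. Different repairs by $i$ have disjoint intervals, so no pair is charged twice.

(a) Pessimists raise nobody, so the fresh moves are exactly the first moves. Let $P$ be the set of players who move, and let $e(P)$ be the number of links inside $P$. A repair by $i$ is charged to the first move of a neighbor $j$, and that move comes after the first move of $i$. Each link inside $P$ thus accounts for at most one repair. The run has at most $|P|+e(P)\le n+m$ moves.

Next, $P\ne V$. Otherwise, let $i$ be the last player to make her first move. Until then $f_i$ is constant, and every neighbor $j$ has moved to a strategy with $f_{ji}\le f_{ij}$. So $x_i=c_i$, and $i$ cannot move. It follows that
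$$|P|+e(P)\le(n-1)+\binom{n-1}2=\binom n2 .$$

(b) The neighbors of an optimist are pessimists, so she is never raised. A move in which she raises somebody ends with $f_i\ge c_i$. As in the claim, she cannot move again.

Each link therefore carries at most one raise, and there are at most $n+m$ fresh moves. A move has positive gain, so it increases at least one frequency and lowers at most $\Delta-1$. Each fresh move is thus charged for at most $\Delta-1$ repairs. The total is at most $\Delta(n+m)$. ∎

### A.6 Proof of Lemma 13

**Claim A.** *Let $U$ be a sum of continuous strictly concave functions, one for each coordinate of $[0,M]^A$. Let $\gamma(\theta)$ be its unique maximizer subject to $|y|=\theta M|A|$. Then $\gamma$ is a monotone path.*

*Proof.* Let $\theta<\theta'$, $z=\gamma(\theta)$ and $y=\gamma(\theta')$. If $y_j<z_j$ for some $j$, then $y_k>z_k$ for some $k$. For small $t$, the exchange in (1) keeps both vectors in the box, preserves their sums and strictly increases their total value. This contradicts their optimality.

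So $\gamma$ is non-decreasing. It follows that $\|\gamma(\theta')-\gamma(\theta)\|_1=(\theta'-\theta)M|A|$, so $\gamma$ is continuous. Its endpoints are forced by the constraint. ∎

*The global ranking model.* For a link $e=\{i,j\}$, let $v_e=R(i)R(j)u_{ij}$. Apply Claim A to $\sum_e v_e(y_e)$ to obtain a monotone path $q$ in $[0,M]^E$. Up to a factor of two, this sum is the weighted potential of Lee et al.

The terms on the links of $i$ add up to a positive multiple of $U_i$. If the restriction of $q(\theta)$ to these links were not balanced, replacing it by the balanced vector with the same sum would improve $q(\theta)$. So the game is aligned.

*Forests.* By Claim A, each non-isolated player has a monotone path of balanced vectors. We join these paths using the monotone case of the classical mountain climbing problem.

**Claim B.** *Let $g,\bar g:[0,1]\to[0,M]$ be continuous, non-decreasing and onto. There are continuous non-decreasing surjections $\sigma,\bar\sigma:[0,1]\to[0,1]$ with $g\circ\sigma=\bar g\circ\bar\sigma$.*

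*Proof.* Call $(s,\bar s)\in[0,1]^2$ a *solution* if $g(s)=\bar g(\bar s)$. Fix $t\in[0,2]$, and consider the segment $s+\bar s=t$ in the square. At its end with the smallest $s$, either $s=0$ or $\bar s=1$, so $g(s)\le\bar g(\bar s)$. At the other end, the reverse inequality holds. The segment thus contains a solution. Let $(\sigma(t),\bar\sigma(t))$ be the one with the smallest first coordinate.

Let $(s,\bar s)$ and $(r,\bar r)$ be the solutions chosen for $t$ and $t'$, where $t<t'$. We show that $r\ge s$ and $\bar r\ge\bar s$.

If $r<s$, then $\bar r>\bar s$, and
$$g(r)\le g(s)=\bar g(\bar s)\le\bar g(\bar r)=g(r).$$
All these values are equal. Since $\bar s<t-r<\bar r$, the pair $(r,t-r)$ is a solution, contradicting the choice of $s$.

If $\bar r<\bar s$, then $r>s$, and the same four values are again equal. Since $s<t'-\bar s<r$, the pair $(t'-\bar s,\bar s)$ is a solution, contradicting the choice of $r$.

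So $\sigma$ and $\bar\sigma$ are non-decreasing. As $\sigma(t)+\bar\sigma(t)=t$, both are continuous and run from $0$ to $1$. Rescaling $t$ to $[0,1]$ proves the claim. ∎

Order the non-isolated players so that each has at most one earlier neighbor. This is possible in a forest. Suppose inductively that we have a monotone path on the links incident to the earlier players, and that it is balanced for each of them at every parameter value.

The path of the next player shares at most one coordinate with it. If there is no shared coordinate, run the two paths with the same parameter. If there is one, first reparametrize both paths by Claim B so that they agree on it. Reparametrization preserves balance, so the combined path extends the induction. After the last player, we have the required path $q$. ∎

### A.7 Proof of Lemma 14

Let $q$ be the path from Definition 12. Extend $x(t)$ to all real $t\ge0$ by linear interpolation. This gives a continuous curve in $[0,M]^E$.

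**Claim C.** *For every $\theta$, the function $t\mapsto\Psi_\theta(x(t))$ is non-decreasing.*

*Proof.* Consider a move by $i$. Let $z$ be the restriction of $q(\theta)$ to her links, and put $\psi(y)=\sum_{j\in\mathcal N_i}\min\{y_j,z_j\}$. We show that $x_i'$ maximizes $\psi$ over $Y_i$.

If $x_i'\le z$, then Lemma 6 gives $\psi(x_i')=|x_i'|\ge|y|\ge\psi(y)$ for all $y\in Y_i$.

Otherwise, $x'_{ik}>z_k$ for some $k$. Suppose that $x'_{ij}<\min\{c_{ij},z_j\}$ for some $j$. For small $s>0$, the vector $x_i'+s(\mathbf e_j-\mathbf e_k)$ lies in $Y_i$. The vector $z-s(\mathbf e_j-\mathbf e_k)$ lies in the box and has the same sum as $z$. By the strict form of (1), either the first is better than $x_i'$ or the second is better than $z$. Both are impossible, since $x_i'$ is optimal and $z$ is balanced. Hence $x_i'\ge\min\{c_i,z\}$, and $x_i'$ maximizes every term of $\psi$ over $Y_i$.

The segment from $x_i$ to $x_i'$ lies in $Y_i$. Along it, $\psi$ is concave and is largest at the final point, so it is non-decreasing. The other terms of $\Psi_\theta$ do not change during the move. ∎

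**Claim D.** *At most $m!$ points $x\in[0,M]^E$ share the same function $\theta\mapsto\Psi_\theta(x)$.*

*Proof.* Let $\tau_e(x)=\min\{\theta:q_e(\theta)=x_e\}$. Then
$$\Psi_\theta(x)=\sum_e q_e\big(\min\{\theta,\tau_e(x)\}\big).$$
Assign to each $x$ an ordering of $E$ along which $\tau_e(x)$ is non-decreasing. It suffices to show that two points $x,y$ with the same ordering and the same function are equal.

Suppose instead that $x_d>y_d$ for some link $d$. Then $\tau_d(y)<\tau_d(x)$. Subdivide the interval $[\tau_d(y),\tau_d(x)]$ at all the values $\tau_e(x)$ and $\tau_e(y)$ that it contains. Some piece $[\theta,\theta']$ satisfies $q_d(\theta')>q_d(\theta)$.

Let $S_x=\{e:\tau_e(x)\ge\theta'\}$, and define $S_y$ likewise. Then
$$\Psi_{\theta'}(x)-\Psi_\theta(x)=\sum_{e\in S_x}\big(q_e(\theta')-q_e(\theta)\big),$$
and the same formula holds for $y$ with $S_y$.

Both sets are final segments of the common ordering, and $d\in S_x\setminus S_y$. Hence $S_y\subset S_x$. All terms are non-negative and the term of $d$ is positive, so the sum is strictly larger for $x$ than for $y$. This is a contradiction. ∎

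Let $\Omega=\bigcap_{T\ge0}\overline{\{x(t):t\ge T\}}$ be the set of accumulation points of the curve. It is a decreasing intersection of non-empty compact connected sets, so it is non-empty and connected.

By Claim C, each $\Psi_\theta(x(t))$ has a limit, so each $\Psi_\theta$ is constant on $\Omega$. By Claim D, $\Omega$ is finite. It is therefore a single point, and $x(t)$ converges. ∎

### A.8 Proof of Theorem 15

Lemmas 13 and 14 show that $x(t)$ converges. Since the utilities are continuous, the gain of the $t$-th move tends to zero.

Let $\rho(t)$ be the largest gain available to any player at $f(t)$. If a player with the largest gain always moves, then $\rho(t)\to0$.

Under uniform selection, such a player moves with probability at least $1/n$, conditionally on the past. Fix a rational $\varepsilon>0$. By the conditional Borel–Cantelli lemma, almost surely, if $\rho(t)\ge\varepsilon$ infinitely often, then infinitely many moves gain at least $\varepsilon$. The latter cannot happen. So, almost surely, the run is finite or $\rho(t)\to0$.

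For every player $i$ and every $y\in\mathcal F_i$,
$$U_i(\min\{y,c_i(t)\})\le U_i(x_i(t))+\rho(t).$$
Passing to the limit along a convergent subsequence of $f(t)$ shows that its limit is a Nash equilibrium. ∎

## B Missing Proofs of Section 4

### B.1 Proof of Theorem 18

(a) Let $d=\Delta-1$. Choose an integer $L\ge5$, and put $K=6L$ and $H=2L(L+1)$.

*The game.* All players are optimistic. There are two adjacent *hubs*, each with budget $H+1+dK$. Each hub has $d$ triangles of her own. A triangle consists of players $j,y,z$, each with budget $K$, and only $j$ is adjacent to the hub. The graph has $2+6d=6\Delta-4$ vertices and maximum degree $\Delta$.

The game is ranked, with $u(s)=s$ and preferences
$$j:\ y\succ\text{hub}\succ z,\qquad y:\ z\succ j,\qquad z:\ j\succ y.$$
We list the coordinates of each of these players in her order of preference. The preferences of the hubs are arbitrary.

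A triangle is in *state* $r$ if its hub proposes $r$ to $j$ and
$$f_j=(2,\ r,\ K-r-2),\qquad f_y=(r+3,\ 2),\qquad f_z=(K-r-2,\ r+2).$$
All triangles start in state $0$. The run consists of $L$ epochs, one for each $r=0,5,\dots,5(L-1)$. An epoch takes every triangle from state $r$ to state $r+5$. In each epoch,
$$K-r\ge L+5\ge10.\tag{2}$$

*Moves of the hubs.* On the link between the hubs, the first hub initially proposes $0$ and the second proposes $1$. Whenever the schedule below calls for the hubs, the first moves and then the second. There will be $H$ hub moves in total.

In the $t$-th hub move, the mover is offered $t$ by the other hub, and she increases her own proposal on that link from $t-1$ to $t+1$. Her new proposal to each of her players $j$ will be at least the offer of $j$, and at most $K$. Her new strategy is thus feasible and covers all her offers, while her old one did not. So this is a legal move.

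*First part of an epoch.* For $\ell=1,\dots,L$, the hubs move and propose $r+\ell$ to each of their players $j$, whose offer at that time is $r+\ell-1$. Each $j$ then has offers $(2,\ r+\ell,\ K-r-2)$. She moves to her unique best response $(2,\ r+\ell,\ K-r-\ell-2)$.

*Second part of an epoch.* The following steps are carried out in order, each in all the triangles.

| Step | Mover | Offers | Frequencies before | New strategy |
|---|---|---|---|---|
| 1 | $z$ | $(K-r-L-2,\ r+3)$ | $(K-r-L-2,\ r+2)$ | $(K-r-L-2,\ r+4)$ |
| 2 | $y$ | $(r+4,\ 2)$ | $(r+3,\ 2)$ | $(r+5,\ K-r-5)$ |
| 3 | $j$ | $(K-r-5,\ r+L,\ K-r-L-2)$ | $(2,\ r+L,\ K-r-L-2)$ | $(K-r-5,\ r+5,\ 0)$ |
| 4 | $z$ | $(0,\ r+5)$ | $(0,\ r+4)$ | $(1,\ K-1)$ |
| 5 | $y$ | $(K-1,\ K-r-5)$ | $(r+5,\ K-r-5)$ | $(K-1,\ 1)$ |
| 6 | hubs | $r+5$ from each $j$ | $r+5$ with each $j$ | $r+5$ to each $j$ |
| 7 | $j$ | $(1,\ r+5,\ 1)$ | $(1,\ r+5,\ 0)$ | $(2,\ r+5,\ K-r-7)$ |
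| 8 | $z$ | $(K-r-7,\ K-1)$ | $(1,\ K-1)$ | $(K-r-7,\ r+7)$ |
| 9 | $y$ | $(r+7,\ 2)$ | $(r+7,\ 1)$ | $(r+8,\ 2)$ |

By (2), all entries are non-negative and all new strategies are feasible. Each step is a legal move:

- In steps 1, 2, 4, 7 and 9, the offers sum to less than $K$. The new strategy covers them, while the old one did not.
- In steps 3, 5 and 8, the offers sum to more than $K$. The new strategy accepts them in order of preference until the budget is spent; step 3 uses $L\ge5$. This is the unique best response, and it changes the frequencies.
- Step 6 consists of one move by each hub, as described above.

After step 9, every triangle is in state $r+5$.

*Counting.* An epoch contains $2(L+1)$ hub moves, so the run contains $H$ of them. For each hub move, there are at least $d$ further moves in the triangles of that hub. The run therefore has at least $(d+1)H=\Delta H$ moves.

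The total budget is
$$B=2(H+1+dK)+6dK=2H+2+48dL.$$
In particular $B\ge4L^2$, so $L\le\sqrt B/2$. Hence
$$\Delta H=\frac{\Delta B}2-\Delta(1+24dL)\ \ge\ \frac{\Delta B}2-12\Delta^2\sqrt B .$$

(b) For $\Delta=1$, take one link between two optimists with budget $N$ and initial proposals $0$ and $1$. For $t=1,\dots,N$, the $t$-th move answers the offer $t$ with the proposal $\min\{t+1,N\}$. The initial slack is $2N$, and there are $N$ moves.

For $\Delta=2$, use Example 16 with $k=3$, $K=2N+1$ and $a_s=s+1$ for $-1\le s\le N-1$. These values are below $K/2$, so stages $0,\dots,N-2$ are legal. They contain $2(N-1)=K-3$ moves. The initial frequencies are $0$, $1$ and $K-1$, so the initial slack is $3K-2K=K$. ∎

### B.2 Proof of Proposition 19

In (a) and (b), we use ranked games with $u(s)=s+1-e^{-s}$.

(a) Take the complete graph on players $1,\dots,n-1$ and $p$. Player $p$ has budget $(n-1)^2$, proposes $n-1$ to everybody and never moves. Every other player $i$ has budget $n-1$. Her first class consists of the players with larger numbers, her second of $p$, and her third of the players with smaller numbers. Initially she proposes $0$ to $p$ and $1$ to everybody else.

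For $j=1,\dots,n-1$, carry out the following stage. First, player $j$ moves. She keeps her unit with each of the $n-1-j$ players with larger numbers, takes $j$ units from $p$, and cancels her unit with each $i<j$. Then each $i<j$ moves, increasing her frequency with $p$ from $j-1$ to $j$. Such a player $i$ keeps her unit with each player numbered above $j$.

Stage $j$ has $j$ moves, so the total is $\binom n2$.

(b) Take sets $X,Y,Z$ of $k$ players each, and a player $p$ who never moves. Join every player of $Y$ to all of $X\cup Z$, and join $p$ to all of $X\cup Z$. The players of $X$ are optimistic, and the others are pessimistic.

The budgets are $k^2+1$ in $X$, $k^2$ in $Y$ and $Z$, and $k^3+k$ for $p$. Players of $Y$ rank $X$ above $Z$, and players of $Z$ rank $Y$ above $p$. Initially, both proposals on each link between $Y$ and $Z$ equal $k$. Player $p$ proposes $1$ to each player of $X$ and $k^2$ to each player of $Z$. All other proposals are zero.

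For $r=1,\dots,k$, the $r$-th player of $X$ moves. She accepts the unit from $p$ and proposes $k$ to every player of $Y$. The players of $Y$ then move one at a time. Each accepts the new offer and has $k(k-r)$ left for $Z$. By strict concavity she divides this equally, which lowers each of these frequencies by one.

After each move in $Y$, all $k$ players of $Z$ move to take one more unit from $p$. The players of $Z$ alone make $k^3$ moves.

(c) Let $i$ and $j$ be the two optimists, and choose $0<a_1<a_2<\dots<\min\{\beta_i,\beta_j\}$. Start with $f_{ji}=a_1$ and all other proposals equal to zero. The two players alternate, beginning with $i$, and the $t$-th move answers the offer $a_t$ with the proposal $a_{t+1}$.

Each step is a best response by Lemma 6. It strictly increases $x_{ij}$ and lowers no frequency. This is an infinite conservative run. ∎
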